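\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\title[Convexity of the square of the parallel distance]{A short proof of the Hessian behavior and convexity of the square of the parallel distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The parallel distance is the length of the chord that a level set cuts from a line of fixed direction, and is used in algorithms for the mountain pass problem. Brereton and Pang proved that near a nondegenerate saddle point of Morse index one, at the critical level and just below it, the square of the parallel distance is convex and has nearly the same Hessian as for the quadratic model. We give a short proof that uses only completion of the square, Taylor's theorem and the implicit function theorem. It applies to every direction of negative curvature, and bounds the error linearly in the oscillation of the Hessian of the function. An example shows that the theorem does not extend above the critical level.
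\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We first recall the problem from which the parallel distance arises.

\begin{defn}
(Mountain pass problem) Given $f:\mathbb{R}^{n}\to\mathbb{R}$ and two points of $\mathbb{R}^{n}$, the \emph{mountain pass problem} asks for a continuous path between the points on which the supremum of $f$ is as small as possible. Suppose $f$ is $\mathcal{C}^{2}$ near $\bar{x}$. We call $\bar{x}$ a \emph{nondegenerate critical point of Morse index one} if $\nabla f(\bar{x})=0$ and $\nabla^{2}f(\bar{x})$ has $n-1$ positive eigenvalues and one negative eigenvalue.
\end{defn}

Such critical points are the typical bottlenecks of the mountain pass problem. The existence theory goes back to Ambrosetti and Rabinowitz \cite{AR73}, and Choi and McKenna \cite{CM93} computed mountain passes by deforming paths. The level set methods of Miron and Fichthorn \cite{MF01} and of Lewis and Pang \cite{LP11} instead follow two components of $\lev_{\leq l}f:=\{x:f(x)\leq l\}$ as $l$ rises to the critical value; see also \cite{Pan11}. The distance between the components is hard to compute, so Brereton and Pang \cite{BP12} proposed measuring the gap along a fixed direction. We write $\lev_{\geq l}f:=\{x:f(x)\geq l\}$.

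\begin{defn}
\label{def:glv}\cite{BP12} (Parallel distance) Fix a convex neighborhood $U'$ of $\bar{x}$ on which $f$ is $\mathcal{C}^{2}$, a unit vector $v$ and a level $l$. The \emph{parallel distance} at $x\in\mathbb{R}^{n}$ is
\[
g_{l,v}(x):=\diam S_{l,v}(x),\quad\text{where }S_{l,v}(x):=U'\cap(x+\mathbb{R}v)\cap\lev_{\geq l}f
\]
and $\diam\emptyset:=0$. Note that $g_{l,v}(x+tv)=g_{l,v}(x)$ for all $t\in\mathbb{R}$.
\end{defn}

The main theorem of Brereton and Pang \cite[Theorem 4.9]{BP12} concerns a direction $v$ close to the eigenvector of the negative eigenvalue of $\nabla^{2}f(\bar{x})$. It provides one neighborhood of $\bar{x}$ on which, for all levels $l\leq f(\bar{x})$ close to $f(\bar{x})$, the function $g_{l,v}^{2}$ is convex and its Hessian is close to a fixed matrix wherever $g_{l,v}>0$. An algorithm may therefore keep its Hessian estimates when it changes the level. The difficulty is uniformity: the derivatives of $g_{l,v}$ have denominators that tend to zero as $(x,l)\to(\bar{x},f(\bar{x}))$.

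The proof in \cite{BP12}, which is the only one we know of, starts from a matrix formula for $\nabla^{2}(g_{l,v}^{2})$ (Lemma 2.3 and Proposition 2.4 there). It locates the endpoints of $S_{l,v}(x)$ by a case analysis and two compactness arguments (Lemma 4.4 and Proposition 4.5). It then bounds each factor of the formula and compares it with its counterpart for the quadratic model (Lemmas 4.6 and 4.8 and Proposition 4.7), and ends with a convexity criterion for nonsmooth functions (Proposition 4.1).

Our contribution is a proof that needs none of these results. It rests on two observations.
\begin{itemize}
\item[(S1)] Since $g_{l,v}$ is constant along $v$, both the base point and the direction of differentiation may be taken in the hyperplane conjugate to $v$. The cross terms of the quadratic model then vanish, and the Hessian estimate becomes a scalar calculation.
\item[(S2)] For $l\leq f(\bar{x})$ there is only one length scale, the half-length $r$ of the chord of the quadratic model. The whole chord lies within a fixed multiple of $r$ from $\bar{x}$, so Taylor's theorem gives uniform relative errors directly.
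\end{itemize}
From \cite{BP12} we keep the plan of differentiating the endpoints implicitly and comparing $f$ with quadratics. The splitting in (S1) is the classical completion of the square. The bound in (S2) plays the role of the cone estimates in \cite[Lemma 4.4]{LP11} and \cite[Lemma 4.6]{BP12}.

\subsection{Outline of paper}

Section \ref{sec:model} treats the quadratic model. Section \ref{sec:main} proves two lemmas and deduces Theorem \ref{thm:main}, which contains the theorem of Brereton and Pang. Section \ref{sec:above}, which is not needed for the proof, shows that the restriction $l\leq f(\bar{x})$ cannot be dropped.

\section{\label{sec:model}Basic properties of the quadratic model}

Norms are Euclidean norms and the associated operator norms. After translating $x$ and adding a constant to $f$, we are in the following setting.

\begin{assumption}
\label{ass:f}(Normalization) The function $f$ is $\mathcal{C}^{2}$ near $\bar{x}=0$, which is a nondegenerate critical point of Morse index one, and $f(0)=0$. With $H:=\nabla^{2}f(0)$, the unit vector $v$ satisfies $a:=-v^{T}Hv>0$.
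\end{assumption}

Let $\bar{f}(x):=\frac{1}{2}x^{T}Hx$ be the quadratic model, and let $\bar{g}_{l,v}$ be its parallel distance, taken with $U'=\mathbb{R}^{n}$. Put
\[
W:=\{w:v^{T}Hw=0\}\quad\text{and}\quad\Pi:=I+\tfrac{1}{a}vv^{T}H.
\]
Then $\mathbb{R}^{n}=W\oplus\mathbb{R}v$, and $\Pi$ is the projection onto $W$ along $v$. The quadratic form of $H$ is block diagonal in this splitting and negative on $\mathbb{R}v\setminus\{0\}$. By Sylvester's law of inertia it is positive definite on $W$, so there is $\mu>0$ with
\begin{equation}
w^{T}Hw\geq\mu\|w\|^{2}\quad\text{for all }w\in W.\label{eq:mu}
\end{equation}
To a point $x\in\mathbb{R}^{n}$ and a level $l\leq0$ we always associate
\begin{equation}
w:=\Pi x\quad\text{and}\quad r:=\sqrt{(w^{T}Hw-2l)/a}.\label{eq:w-r}
\end{equation}

\begin{prop}
\label{pro:model}(Completing the square) Under Assumption \ref{ass:f}, for all $x\in\mathbb{R}^{n}$, $l\leq0$ and $t\in\mathbb{R}$,
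\begin{equation}
\bar{f}(w+tv)-l=\tfrac{a}{2}(r^{2}-t^{2})\quad\text{and}\quad\|w\|\leq\sqrt{a/\mu}\;r.\label{eq:square}
\end{equation}
Moreover, the Hessian of $\bar{g}_{l,v}^{2}$ is the constant matrix
\begin{equation}
M:=\frac{8}{a}\Pi^{T}H\Pi=\frac{8}{(v^{T}Hv)^{2}}\big[Hvv^{T}H-(v^{T}Hv)H\big].\label{eq:M}
\end{equation}
\end{prop}

\begin{proof}
The identity in \eqref{eq:square} holds because $v^{T}Hw=0$, and the inequality because $ar^{2}\geq w^{T}Hw\geq\mu\|w\|^{2}$. Since $x+\mathbb{R}v=w+\mathbb{R}v$, the identity gives $\bar{g}_{l,v}(x)^{2}=4r^{2}=\frac{4}{a}(x^{T}\Pi^{T}H\Pi x-2l)$. Finally, $v^{T}H\Pi=0$ implies $\Pi^{T}H\Pi=H\Pi=H+\frac{1}{a}Hvv^{T}H$.
\end{proof}

\section{\label{sec:main}Estimating \texorpdfstring{$\nabla^{2}(g_{l,v}^{2})(\cdot)$}{the Hessian} uniformly in \texorpdfstring{$l$}{l}}

Assumption \ref{ass:f} is in force in this section. The symbol $O(s)$ stands for a scalar or vector of norm at most $Ks$, where $K$ depends only on $H$ and $v$. Likewise, ``$\delta$ is small'' means that $\delta>0$ lies below a threshold depending only on $H$ and $v$. In particular, no constant depends on $x$, $l$ or $\delta$.

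The theorem in \cite{BP12} requires its neighborhoods to satisfy the following condition.

\begin{defn}
\label{def:P}\cite{BP12} (Continuity condition) For $\delta>0$, put
\begin{align*}
\bar{f}_{\delta}(x) & :=f(\bar{x})+\tfrac{1}{2}(x-\bar{x})^{T}(H+\delta I)(x-\bar{x}),\\
\bar{S}_{\delta,l,v}(x) & :=(x+\mathbb{R}v)\cap\lev_{\geq l}\bar{f}_{\delta}.
\end{align*}
For $\gamma>0$ and convex neighborhoods $U_{\delta}\subset U_{\delta}'$ of $\bar{x}$, condition $P(f,\delta,\gamma,U_{\delta},U_{\delta}')$ consists of two requirements:
\begin{enumerate}
\item $\|\nabla^{2}f-H\|\leq\delta$ on $U_{\delta}'$;
\item $\bar{S}_{\delta,l,v}(x)\subset U_{\delta}'$ whenever $x\in U_{\delta}$ and $f(\bar{x})-\gamma<l\leq f(\bar{x})$.
\end{enumerate}
The parallel distance of $f$ is then taken with $U'=U_{\delta}'$.
\end{defn}

We first choose the neighborhoods.

\begin{lem}
\label{lem:nbhd}(Choice of neighborhoods) For every small $\delta$ there are $\gamma>0$ and open balls $U_{\delta}\subset U_{\delta}'$ centered at $0$ such that $P(f,\delta,\gamma,U_{\delta},U_{\delta}')$ holds and, for all $x\in U_{\delta}$ and $l\in(-\gamma,0]$,
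\begin{equation}
S_{l,v}(x)\subset\bar{S}_{\delta,l,v}(x)\subset\{w+tv:|t|\leq2r\}\subset U_{\delta}'.\label{eq:inclusions}
\end{equation}
\end{lem}

\begin{proof}
Take a ball $U_{\delta}'$ on which $f$ is $\mathcal{C}^{2}$ and $\|\nabla^{2}f-H\|\leq\delta$. By Taylor's theorem,
\begin{equation}
|f(z)-\bar{f}(z)|\leq\tfrac{\delta}{2}\|z\|^{2}\quad\text{and}\quad\|\nabla f(z)-Hz\|\leq\delta\|z\|\quad\text{for }z\in U_{\delta}'.\label{eq:taylor}
\end{equation}
Thus $f\leq\bar{f}_{\delta}$ on $U_{\delta}'$, which gives the first inclusion. If $|t|>2r$, then \eqref{eq:square} yields $w+tv=O(|t|)$ and
\[
\bar{f}_{\delta}(w+tv)-l\leq-\tfrac{3a}{8}t^{2}+O(\delta t^{2})<0,
\]
which gives the second. The third holds once $U_{\delta}$ and $\gamma$ are small enough, because $(w,r)\to(0,0)$ as $(x,l)\to(0,0)$. Condition $P$ follows.
\end{proof}

The next lemma is the heart of the proof.

\begin{lem}
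\label{lem:second}(Second derivatives along $W$) Let $\delta$ be small, and take $\gamma$, $U_{\delta}$ and $U_{\delta}'$ from Lemma \ref{lem:nbhd}. If $x\in U_{\delta}$, $l\in(-\gamma,0]$ and $r>0$, then $g_{l,v}$ is $\mathcal{C}^{2}$ near $x$, and for every unit vector $e\in W$,
\[
e^{T}\nabla^{2}(g_{l,v}^{2})(x)\,e=\tfrac{8}{a}\,e^{T}He+O(\delta).
\]
\end{lem}

\begin{proof}
Since $g_{l,v}$ is invariant under translation along $v$, we may work at $w$ in place of $x$.

\textbf{Step 1: The endpoints.} For $|t|\leq2r$, the point $w+tv$ lies in $U_{\delta}'$ by \eqref{eq:inclusions} and is $O(r)$ by \eqref{eq:square}. So \eqref{eq:square} and \eqref{eq:taylor} give
\[
f(w+tv)-l=\tfrac{a}{2}(r^{2}-t^{2})+O(\delta r^{2}).
\]
This is positive at $t=0$ and negative at $t=\pm2r$. It therefore has zeros $t_{-}\in(-2r,0)$ and $t_{+}\in(0,2r)$, and they satisfy $t_{\pm}^{2}=r^{2}+O(\delta r^{2})$. Writing $z_{\pm}:=w+t_{\pm}v$ and using \eqref{eq:taylor} again, we obtain
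\begin{equation}
t_{\pm}/r=\pm1+O(\delta)\quad\text{and}\quad\nabla f(z_{\pm})/r=Hw/r\pm Hv+O(\delta).\label{eq:ends}
\end{equation}
As $v^{T}Hw=0$, it follows that
\begin{equation}
v^{T}\nabla f(z_{\pm})/r=\mp a+O(\delta)\neq0.\label{eq:transversal}
\end{equation}
By the implicit function theorem, $t_{\pm}$ extend to $\mathcal{C}^{2}$ functions $t_{-}(y)<t_{+}(y)$ of $y\in\mathbb{R}^{n}$ near $w$, with $y+t_{\pm}(y)v\in U_{\delta}'$ and
\begin{equation}
f\big(y+t_{\pm}(y)v\big)=l.\label{eq:implicit}
\end{equation}
On the ball $U_{\delta}'$ we have $v^{T}\nabla^{2}f\,v\leq-a+\delta<0$, so $f$ is strictly concave along $v$. Hence $S_{l,v}(y)$ is the segment joining the two points $y+t_{\pm}(y)v$, and $g_{l,v}(y)=t_{+}(y)-t_{-}(y)$ is $\mathcal{C}^{2}$ near $w$.

\textbf{Step 2: Their derivatives.} Let dots denote derivatives at $y=w$ in the direction $e$. Differentiating \eqref{eq:implicit} once and twice gives
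\begin{align}
e^{T}\nabla f(z_{\pm})+\dot{t}_{\pm}\,v^{T}\nabla f(z_{\pm}) & =0,\label{eq:first}\\
(e+\dot{t}_{\pm}v)^{T}\nabla^{2}f(z_{\pm})(e+\dot{t}_{\pm}v)+\ddot{t}_{\pm}\,v^{T}\nabla f(z_{\pm}) & =0.\label{eq:second}
\end{align}
Put $\sigma:=e^{T}Hw/(ar)$, which is $O(1)$ by \eqref{eq:square}. Since $e^{T}Hv=0$, formula \eqref{eq:ends} gives $e^{T}\nabla f(z_{\pm})/r=a\sigma+O(\delta)$. So by \eqref{eq:first} and \eqref{eq:transversal},
\[
\dot{t}_{\pm}=\pm\sigma+O(\delta).
\]
In particular $\dot{t}_{\pm}=O(1)$. Replacing $\nabla^{2}f(z_{\pm})$ by $H$, we see that the first term of \eqref{eq:second} is $e^{T}He-a\sigma^{2}+O(\delta)$. So by \eqref{eq:transversal},
\[
r\ddot{t}_{\pm}=\pm\big(\tfrac{1}{a}e^{T}He-\sigma^{2}\big)+O(\delta).
\]
Therefore
\begin{align*}
e^{T}\nabla^{2}(g_{l,v}^{2})(w)\,e & =2(\dot{t}_{+}-\dot{t}_{-})^{2}+2\,\frac{t_{+}-t_{-}}{r}\,(r\ddot{t}_{+}-r\ddot{t}_{-})\\
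 & =8\sigma^{2}+8\big(\tfrac{1}{a}e^{T}He-\sigma^{2}\big)+O(\delta),
\end{align*}
and the terms in $\sigma^{2}$ cancel.
\end{proof}

We can now prove the theorem, which we state without the normalization.

\begin{thm}
\label{thm:main}(Hessian behavior and convexity) Suppose $f:\mathbb{R}^{n}\to\mathbb{R}$ is $\mathcal{C}^{2}$ near a nondegenerate critical point $\bar{x}$ of Morse index one. Put $H=\nabla^{2}f(\bar{x})$, and let $v$ be any unit vector with $v^{T}Hv<0$. There are $C>0$ and $\delta_{0}>0$, depending only on $H$ and $v$, with the following property. For every $\delta\in(0,\delta_{0}]$ there are $\gamma>0$ and convex neighborhoods $U_{\delta}\subset U_{\delta}'$ of $\bar{x}$ satisfying $P(f,\delta,\gamma,U_{\delta},U_{\delta}')$ such that, for all $l\in(f(\bar{x})-\gamma,f(\bar{x})]$:
\begin{enumerate}
\item The function $g_{l,v}^{2}$ is convex on $U_{\delta}$.
\item If $x\in U_{\delta}$ and $g_{l,v}(x)>0$, then $g_{l,v}^{2}$ is $\mathcal{C}^{2}$ near $x$ and
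\[
\Big\|\nabla^{2}(g_{l,v}^{2})(x)-\frac{8}{(v^{T}Hv)^{2}}\big[Hvv^{T}H-(v^{T}Hv)H\big]\Big\|\leq C\delta.
\]
\end{enumerate}
In particular, given $\epsilon>0$, the choice $\delta=\min\{\delta_{0},\epsilon/C\}$ makes the error in (2) at most $\epsilon$.
\end{thm}

Every unit vector $v$ close to a unit eigenvector of the negative eigenvalue of $H$ satisfies $v^{T}Hv<0$, and the constant matrix in (2) is $\nabla^{2}(\bar{g}_{l,v}^{2})$ by Proposition \ref{pro:model}. So Theorem \ref{thm:main} contains \cite[Theorem 4.9]{BP12}.

\begin{proof}
Normalize as in Assumption \ref{ass:f}, let $\delta$ be small, and take $\gamma$, $U_{\delta}$ and $U_{\delta}'$ from Lemma \ref{lem:nbhd}. Let $x\in U_{\delta}$ and $l\in(-\gamma,0]$ be such that $r>0$. By Lemma \ref{lem:second}, $g_{l,v}^{2}$ is $\mathcal{C}^{2}$ near $x$. Its Hessian $A$ at $x$ is symmetric, and $Av=0$ because $g_{l,v}$ is constant along $v$. Hence Lemma \ref{lem:second} and \eqref{eq:M} give
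\begin{equation}
d^{T}Ad=(\Pi d)^{T}A(\Pi d)=d^{T}Md+O(\delta\|\Pi d\|^{2})\quad\text{for all }d\in\mathbb{R}^{n}.\label{eq:form}
\end{equation}
Thus $\|A-M\|=O(\delta)$. This proves (2), since $g_{l,v}(x)>0$ forces $r>0$ by \eqref{eq:inclusions}.

By \eqref{eq:mu} we have $d^{T}Md\geq(8\mu/a)\|\Pi d\|^{2}$, so \eqref{eq:form} also shows that $A$ is positive semidefinite for small $\delta$. If $l<0$, then $r>0$ at every $x\in U_{\delta}$ by \eqref{eq:w-r}, and (1) follows. As $l\nearrow0$, the bounded segments $S_{l,v}(x)$ decrease to their intersection $S_{0,v}(x)$, so their lengths converge to $g_{0,v}(x)$. Thus $g_{0,v}^{2}$ is a pointwise limit of convex functions on $U_{\delta}$, and is convex too.
\end{proof}

\begin{rem}
(Uniformity in $v$) Since $a\leq\|H\|$ and $\|\Pi\|\leq1+\|H\|/a$, the direction $v$ affects the choices above only through positive lower bounds for $a$ and $\mu$. Fix $a_{0}>0$. The pairs $(v,e)$ of unit vectors with $v^{T}Hv\leq-a_{0}$ and $v^{T}He=0$ form a compact set on which $e^{T}He>0$, so one $\mu$ serves all these $v$. Hence $C$, $\delta_{0}$, $\gamma$, $U_{\delta}$ and $U_{\delta}'$ can be chosen to work simultaneously for all unit vectors $v$ with $v^{T}Hv\leq-a_{0}$.
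\end{rem}

\section{\label{sec:above}Observations on levels above the critical value}

Brereton and Pang raise the possibility of a similar theorem for $l>f(\bar{x})$ in \cite[Remark 4.10]{BP12}. At such levels the inequality in \eqref{eq:square} is lost, since a chord can be much shorter than its distance from $\bar{x}$. The conclusions can then fail as well, even when $f$ is $\mathcal{C}^{3}$.

\begin{example}
\label{exa:above}(Tightness in Theorem \ref{thm:main}) Consider the $\mathcal{C}^{3}$ function
\[
f(x_{1},x_{2})=x_{1}^{2}-x_{2}^{2}-|x_{2}|^{7/2},
\]
with $\bar{x}=0$ and $v=(0,1)$. Fix any convex neighborhoods $U\subset U'$ of $0$, and any $l>0$ so small that $(\sqrt{l},0)$ is interior to $U$. For $s$ slightly larger than $\sqrt{l}$ we have $g_{l,v}(s,0)^{2}=4u(s)$, where $u=u(s)>0$ solves $u+u^{7/4}=s^{2}-l$. Differentiation in $s$ gives
\[
\big(1+\tfrac{7}{4}u^{3/4}\big)u'=2s\quad\text{and}\quad\big(1+\tfrac{7}{4}u^{3/4}\big)u''=2-\tfrac{21}{16}u^{-1/4}(u')^{2}.
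\]
As $s\searrow\sqrt{l}$, we get $u\to0$ and $u'\to2\sqrt{l}>0$, so $u''\to-\infty$. Thus, for every small $l>0$, the function $g_{l,v}^{2}$ is not convex on $U$, and its Hessian is unbounded on $\{x\in U:g_{l,v}(x)>0\}$.
\end{example}

\section{Conclusion}

We proved the theorem of Brereton and Pang by working on the hyperplane conjugate to $v$ and measuring every error against the length $r$. The Hessian estimate and the convexity of $g_{l,v}^{2}$ then both come from the scalar calculation in Lemma \ref{lem:second}, for every direction of negative curvature. Example \ref{exa:above} shows that a version for levels above the critical value would need further hypotheses.

\begin{thebibliography}{Pan11}

\bibitem[AR73]{AR73}
A.~Ambrosetti and P.~H. Rabinowitz.
\newblock Dual variational methods in critical point theory and applications.
\newblock {\em J. Funct. Anal.}, 14:349--381, 1973.

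\bibitem[BP12]{BP12}
J.~T. Brereton and C.~H.~J. Pang.
\newblock Some principles for mountain pass algorithms, and the parallel distance.
\newblock arXiv:1211.4421, 2012.

\bibitem[CM93]{CM93}
Y.~S. Choi and P.~J. McKenna.
\newblock A mountain pass method for the numerical solution of semilinear elliptic problems.
\newblock {\em Nonlinear Anal.}, 20:417--437, 1993.

\bibitem[LP11]{LP11}
A.~S. Lewis and C.~H.~J. Pang.
\newblock Level set methods for finding critical points of mountain pass type.
\newblock {\em Nonlinear Anal.}, 74:4058--4082, 2011.
\newblock Numbering as in arXiv:0906.4466.

\bibitem[MF01]{MF01}
R.~A. Miron and K.~A. Fichthorn.
\newblock The step and slide method for finding saddle points on multidimensional potential surfaces.
\newblock {\em J. Chem. Phys.}, 115(19):8742--8747, 2001.

\bibitem[Pan11]{Pan11}
C.~H.~J. Pang.
\newblock Finding saddle points of mountain pass type with quadratic models on affine spaces.
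\newblock arXiv:1107.4287, 2011.

\end{thebibliography}

\end{document}
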